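# A Short Convergence Proof for Single-loop Zeroth-order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop bilevel methods move the outer variable while two auxiliary sequences track an inner minimizer and the solution of a linear system. The difficult part of their analysis is that both targets move at every step. We give a short proof of the convergence theorem of Rando and Vaiter for ZOBA, a single-loop method that uses only function values. We measure the tracking error by the distance from the iterate to the *graph* of the solution map. This set does not move, and one expansion of a square gives the required recursion. The proof keeps the original assumptions, allows variable stepsizes and any batch size, and also covers the Hessian-free variant HF-ZOBA. In inner dimension $p$ and outer dimension $d$, the complexities are $\mathcal O((d+p)^3\varepsilon^{-2})$ and $\mathcal O((d+p)\varepsilon^{-2})$. The first equals the announced $\mathcal O(p(d+p)^2\varepsilon^{-2})$ when $d=\mathcal O(p)$. We show by an example that the announced bound fails when $p=1$ and $d$ is large.

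**Keywords:** Bilevel Optimization, Zeroth-order Optimization, Stochastic Approximation, Lyapunov Functions.

**AMS Mathematics Subject Classification:** 90C56, 90C15, 90C26.

## 1 Introduction

In a bilevel problem, the objective depends on the outer variable $x$ through the minimizer of an inner problem. Its gradient (*the hypergradient*) involves this minimizer and the solution of a linear system. Two-loop methods approximate both by inner iterations before each update of $x$ [9], whereas single-loop methods advance all three variables together [7]. Rando and Vaiter [12] carried the second design to the black-box setting with ZOBA, in which every derivative is replaced by a Gaussian finite difference.

Write $y_k$ for the pair of auxiliary iterates and $y^*(x)$ for its target. The customary analysis follows the error $\|y_k-y^*(x_k)\|^2$. Under the standard assumptions $y^*$ is only Lipschitz, so centered noise in $x_{k+1}-x_k$ need not produce centered noise in $y^*(x_{k+1})-y^*(x_k)$. With outer stepsize $\gamma$ and inner stepsize $\rho$, Young's inequality then charges $\gamma^2/\rho$ times the variance at every step. The rate $K^{-1/2}$ requires a charge of order $\gamma^2$.

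In this work, we follow instead the quantity
$$\min_{x'}\ \big\{\|y_k-y^*(x')\|^2+M^2\|x_k-x'\|^2\big\},$$
where $M$ is a constant. This is a squared distance to the graph of $y^*$. To bound it at step $k+1$, we reuse the minimizer $x'$ of step $k$. The map $y^*$ is never evaluated at $x_{k+1}$, and the noise enters as it does for stochastic gradient descent.

The resulting proof of [12, Theorem 3.4] has three lemmas: one on the problem, one on the finite differences, and one on this distance. The same lemmas cover HF-ZOBA, and no result of [12] is used. The proof also closes a gap in the derivation of the exponent $\varepsilon^{-2}$ in [12] and corrects one dimensional factor.

Section 2 recalls the algorithms and reviews earlier analyses. Section 3 states the results and compares them with [12], and Section 4 concludes. The lemmas are in Appendix A and the remaining proofs in Appendix B.

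## 2 Problem Setting & Algorithm

Let $F(z,x)=\mathbb E_\zeta[f(z,x,\zeta)]$ and $G(z,x)=\mathbb E_\xi[g(z,x,\xi)]$, with $z\in\mathbb R^p$ and $x\in\mathbb R^d$. The problem is
$$\min_{x\in\mathbb R^d}\Psi(x):=F(z^*(x),x),\qquad z^*(x)=\operatorname*{arg\,min}_{z\in\mathbb R^p}G(z,x).$$
Under the assumptions of Section 3, the implicit function theorem gives
$$\nabla\Psi(x)=\nabla_xF+\nabla^2_{xz}G\,v^*(x),\qquad v^*(x):=-[\nabla^2_{zz}G]^{-1}\nabla_zF,\tag{1}$$
with all derivatives evaluated at $(z^*(x),x)$.

**Finite differences.** At iteration $k$, the method draws fresh independent samples $\xi_i,\zeta_i$ and directions $w^{ij}\sim\mathcal N(0,I_p)$, $u^{ij}\sim\mathcal N(0,I_d)$. Given batch sizes $b_1,b_2$ and numbers of directions $\ell_1,\ell_2$, set $N_1=b_1\ell_1$, $N_2=b_2\ell_2$ and
$$\operatorname{av}_1[X]=\frac1{N_1}\sum_{i=1}^{b_1}\sum_{j=1}^{\ell_1}X(\xi_i,w^{ij},u^{ij}).$$
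Define $\operatorname{av}_2$ in the same way from $b_2,\ell_2$ and the $\zeta_i$. We write $(z,v,x,h)$ for $(z_k,v_k,x_k,h_k)$ and omit the sample from the arguments. The forward differences of a function $q$ are
$$\hat\nabla_zq=\operatorname{av}\Big[\frac{q(z+hw,x)-q(z,x)}h\,w\Big],\qquad\hat\nabla_xq=\operatorname{av}\Big[\frac{q(z,x+hu)-q(z,x)}h\,u\Big].$$
Here $\operatorname{av}$ is $\operatorname{av}_2$ for $q=f$ and $\operatorname{av}_1$ for functions built from $g$.

**Search directions.** Let
$$s(w,u)=\frac{g(z+hw,x+hu)+g(z-hw,x-hu)-2g(z,x)}{2h^2}.$$
ZOBA estimates $\nabla_zG$, $\nabla^2_{zz}G\,v$ and $\nabla^2_{xz}G\,v$ by
$$D_z=\operatorname{av}_1\Big[\frac{g(z+hw,x)-g(z-hw,x)}{2h}\,w\Big],$$
$$H_z=\operatorname{av}_1\big[s(w,0)(ww^\top-I_p)v\big],\qquad H_x=\operatorname{av}_1\big[s(w,u)\,uw^\top v\big].$$

> **Algorithm 1 (ZOBA [12]).** Given $z_0,v_0\in\mathbb R^p$, $x_0\in\mathbb R^d$ and positive deterministic sequences $\rho_k,\gamma_k,h_k$, repeat for $k=0,1,\dots$:
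>
> 1. Draw the samples and directions. Form $D_z$, $D_v=H_z+\hat\nabla_zf$ and $D_x=H_x+\hat\nabla_xf$.
> 2. Set $z_{k+1}=z_k-\rho_kD_z$, $\ v_{k+1}=v_k-\rho_kD_v$, $\ x_{k+1}=x_k-\gamma_kD_x$.

**Hessian-free variant.** Given $\hat h_k>0$, let $\bar h_k=\hat h_k/\|v_k\|$, or $\bar h_k=\hat h_k$ if $v_k=0$, and define
$$q_k(z,x)=\frac{g(z+\bar h_kv_k,x)-g(z,x)}{\bar h_k}.$$
HF-ZOBA is Algorithm 1 with $D_z=\hat\nabla_zg$, $H_z=\hat\nabla_zq_k$ and $H_x=\hat\nabla_xq_k$. An iteration of either method costs between $N_1+N_2$ and $6(N_1+N_2)$ function evaluations.

### 2.1 Related Works

**Finite-difference methods.** The gradient estimators are those of Nesterov and Spokoiny [11]. The Hessian estimators rest on Stein's identity [14]. They were used in two-loop bilevel methods by Aghasi and Ghadimi [1] and by Aghasi, Kwon and Ghadimi [2]. The only analysis of ZOBA known to us is that of [12], which uses thirteen auxiliary statements, and five more for HF-ZOBA.

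**Single-loop analyses.** Adding a tracking error to $\Psi$ to form a Lyapunov function is standard. Chen, Sun and Yin [4], Dagréou et al. [7], and Shen and Chen [13] control the moving target by a Taylor expansion. For $v^*$, this takes one more order of smoothness than is assumed here. Chen, Xiao and Balasubramanian [5] avoid the extra smoothness by adding a moving average to the algorithm. Zhou et al. [15] study the dependence on the condition number for a related derivative-based method.

The closest results are those of Huang, Wu, Ma and Ling [10] and of Chandak [3], who treat Lipschitz targets without changing the algorithm. The first work obtains the rate $K^{-1/2}$ for the method of [7], with unbiased derivatives and constant stepsizes. It unrolls each auxiliary recursion toward the target at the final time and bounds the distances to all earlier iterates. The second subtracts an averaged noise sequence from the outer iterate, in a contractive setting. Our proof is a one-step inequality with no unrolling and no additional sequence. It admits biased directions and variable stepsizes.

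**Envelope arguments.** We borrow the device of reusing the previous minimizer in an infimal convolution from the analysis of weakly convex problems by Davis and Drusvyatskiy [8]. Moreau envelopes also serve as Lyapunov functions for contractive stochastic approximation in [6]. We have not seen this device applied to the graph of a bilevel solution map.

## 3 Main Results

Following [12], we set $A_K=\sum_{k=0}^K\gamma_k$ and study
$$\alpha_K=\frac1{A_K}\sum_{k=0}^K\gamma_k\,\mathbb E\|\nabla\Psi(x_k)\|^2.$$
The *complexity* counts the function evaluations needed for $\alpha_K\le\varepsilon$. We suppose that $\inf\Psi>-\infty$ and make the three assumptions of [12].

**Assumption 3.1 (Sampling).** The means of $\nabla f$, $\nabla g$ and $\nabla^2g$ are $\nabla F$, $\nabla G$ and $\nabla^2G$. The variances of $\nabla f$ and $\nabla g$ are at most $\sigma_{1,F}^2$ and $\sigma_{1,G}^2$.

**Assumption 3.2 (Outer objective).** Each $f(\cdot,\cdot,\zeta)$ is $L_{0,F}$-Lipschitz and has an $L_{1,F}$-Lipschitz gradient.

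**Assumption 3.3 (Inner objective).** Each $g(\cdot,\cdot,\xi)$ has an $L_{1,G}$-Lipschitz gradient and an $L_{2,G}$-Lipschitz Hessian, and is $\mu_G$-strongly convex in $z$.

We abbreviate $n=d+p$, $\mu=\mu_G$, $L=L_{1,G}$ and
$$B=L_{0,F}/\mu,\qquad\omega=L_{1,F}+BL_{2,G},\qquad a=\omega/\mu.$$
A *constant* is a positive number that depends only on the quantities in Assumptions 3.1–3.3. In particular, it does not depend on dimensions or batch sizes. The value of the constant $C$ may change from line to line.

**Theorem 3.4 (Convergence of ZOBA).** *Under Assumptions 3.1–3.3, there are constants $c,C$ with the following property. For $m\in\{p,n\}$, set*
$$\kappa_m=1+\frac{(m+6)^3}{N_1},\qquad V_m=\kappa_m+\frac m{N_2},\qquad\beta_k=\sqrt n\,h_k.$$
*Let $(\phi_k)$ be a nonincreasing sequence in $(0,1]$, for instance $\phi_k=1$, and suppose that*
$$\rho_k\le\frac{\mu}{8L^2\kappa_p},\qquad\gamma_k+\kappa_n\gamma_k^2\le c\,\phi_k\rho_k,\qquad h_k\le\frac cn.\tag{2}$$
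*Then, for every $K\ge0$, Algorithm 1 satisfies*
$$\alpha_K\le\frac2{A_K}\Big(R_{\rm init}+\sum_{k=0}^K\bar C_k\Big),\qquad\bar C_k=C\big(V_p\,\phi_k\rho_k^2+V_n\,\gamma_k^2+\phi_k\rho_k\beta_k^2\big),\tag{3}$$
*where $R_{\rm init}=\Psi(x_0)-\inf\Psi+\phi_0\big(a^2\|z_0-z^*(x_0)\|^2+\|v_0-v^*(x_0)\|^2\big)$.*

Since $\kappa_p\rho_k\le\mu/(8L^2)$, the middle condition in (2) holds whenever $\gamma_k\le c_\gamma\phi_k\rho_k$, where $c_\gamma$ is a small constant times $\sqrt{\kappa_p/\kappa_n}$. We now specialize the parameters.

**Corollary 3.5.** *In the setting of Theorem 3.4, take $\phi_k=1$.*

*(I) For constant parameters $\gamma,\rho,h$ satisfying (2), with $\beta=\beta_0$,*
$$\alpha_K\le\frac{2R_{\rm init}}{\gamma(K+1)}+C\Big(V_p\frac{\rho^2}\gamma+V_n\gamma+\frac\rho\gamma\,\beta^2\Big).$$

*(II) Let $\gamma_k=\gamma(k+1)^{-\theta_1}$, $\rho_k=\rho(k+1)^{-\theta_2}$ and $h_k=h(k+1)^{-\theta_3}$ satisfy (2), with $\theta_1,\theta_2\in(1/2,1)$ and $\theta_3\ge1/4$. Then $\alpha_K=\mathcal O((K+1)^{-(1-\theta_1)})$ as $K\to\infty$.*

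*(III) Let $\varepsilon\in(0,1)$. For a small enough constant $\tau$, the choices*
$$\rho=\frac{\tau\varepsilon}{V_n},\qquad\gamma=\frac{c\rho}2,\qquad h=\frac{\tau\sqrt\varepsilon}n,\qquad K=\Big\lfloor\frac{4R_{\rm init}}{\gamma\varepsilon}\Big\rfloor$$
*give $\alpha_K\le\varepsilon$. If $N_1\asymp N_2=\mathcal O(n^3)$, the complexity is $\mathcal O((1+R_{\rm init})(d+p)^3\varepsilon^{-2})$.*

For the Hessian-free variant, only two quantities change.

**Theorem 3.6 (Convergence of HF-ZOBA).** *If in addition $\hat h_k\le c$, Theorem 3.4 holds for HF-ZOBA with*
$$\kappa_m=4\Big(1+\frac{m+2}{N_1}\Big),\qquad\beta_k=\sqrt n\,h_k+\hat h_k.$$
*With the choices of Corollary 3.5(III), $\hat h_k=\tau\sqrt\varepsilon$ and $N_1\asymp N_2=\mathcal O(n)$, the complexity is $\mathcal O((1+R_{\rm init})(d+p)\varepsilon^{-2})$.*

The last result shows that the cubic dependence on $d$ is a property of ZOBA itself. It plays no part in the convergence proofs.

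**Proposition 3.7 (Dependence on the outer dimension).** *Let $p=1$ and*
$$g(z,x)=\tfrac12(z^2+\|x\|^2),\qquad f(z,x)=z+\sqrt{1+\|x\|^2}.$$
*Run ZOBA from $z_0=0$, $v_0=-1$ and $\|x_0\|=2$, with any $\gamma_k,h_k>0$ and $0<\rho_k\le1/40$. There are absolute constants $\varepsilon_0,c_0>0$ such that*
$$\alpha_K\le\varepsilon_0\quad\Longrightarrow\quad K+\frac{3d^2}{N_2}\ge c_0\frac{d^3}{N_1}.$$
*In particular, if $N_1\asymp N_2$, accuracy $\varepsilon_0$ requires $\Omega(d^3)$ evaluations.*

**Discussion.** Theorem 3.4 has the form of [12, Theorem 3.4] and allows a wider range of $\rho_k$ and $h_k$. That result requires $h_k=\mathcal O(n^{-2})$ and
$$\rho_k<\frac{\mu}{16L^2\big(1+15p(p+6)^2/(2N_1)\big)},$$
which implies the first condition in (2). Its proof gives the tracking errors bounded weights of order $\bar\phi\rho_k$, for a parameter $\bar\phi$. If $\phi_k$ is proportional to these weights, each term of our $\bar C_k$ appears in the error sequence of [12] with the same powers of $\gamma_k,\rho_k,h_k$. The coefficient of $h_k^2$ is linear in the dimension here and of degree five there. Parts (I) and (II) of Corollary 3.5 give the corresponding rates of [12, Corollary 3.5], where the factor 2 that the theorem puts on $R_{\rm init}$ is omitted.

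Part (III) calls for two comments. The first concerns $\varepsilon$. In [12], the outer stepsize must satisfy $\gamma=\mathcal O(\bar\phi\rho^2)$, and the coefficient of $\gamma^2$ grows linearly with $\bar\phi$. The bound on $\alpha_K$ therefore contains a term of order at least $\gamma^2/\rho^2$. The proof of [12, Corollary 3.5(III)] takes $\bar\phi\asymp1/\rho$ but treats this coefficient as independent of $\varepsilon$. No such term occurs in (3), so the exponent $\varepsilon^{-2}$ is now justified.

The second concerns the dimension. Our coefficient $V_n$ contains $n^3/N_1$, where [12] has $pn^2/N_1$ and obtains the complexity $\mathcal O(pn^2\varepsilon^{-2})$. The two agree when $d=\mathcal O(p)$, but the smaller value cannot hold in general. In Proposition 3.7, the constants in the assumptions and $R_{\rm init}$ do not depend on $d$, and every $\rho_k$ admitted in [12] is below $1/40$. The announced complexity would be $\mathcal O(d^2)$, while $\Omega(d^3)$ evaluations are needed. The discrepancy comes from applying [1, Proposition 2.5(b)] with the two block dimensions exchanged.

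## 4 Conclusion

Measuring the tracking error by the distance to the graph of the solution map reduces the analysis of ZOBA and HF-ZOBA to a one-step inequality. The search directions enter only through their bias and second moments, so the argument applies to any estimators satisfying the bounds of Lemma A.2. We have not optimized the dependence on $L/\mu$, and our lower bound concerns only the dimension at fixed accuracy.

## A Auxiliary Results

Assumptions 3.1–3.3 hold throughout. The functions $F$ and $G$ inherit the Lipschitz and convexity bounds of $f$ and $g$.

**Notation.** We merge the two auxiliary variables by setting
$$y=(az,v),\qquad y^*(x)=(az^*(x),v^*(x)),\qquad D_y=(aD_z,D_v),\qquad e=\|y-y^*(x)\|.$$
Thus $y_{k+1}=y_k-\rho_kD_y$. Let
$$J(z,v,x)=\nabla F(z,x)+\nabla^2G(z,x)\binom v0,$$
with blocks $J_z\in\mathbb R^p$ and $J_x\in\mathbb R^d$, and let $T=(a\nabla_zG,J_z)$. The directions $D_y$ and $D_x$ estimate $T$ and $J_x$.

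When studying one iteration, we fix the current iterate and drop the index $k$ where convenient. We write $\mathbb E_k$ for the expectation over the samples and directions of that iteration.

### A.1 Auxiliary results for the bilevel problem

The first lemma collects familiar estimates (see [7, 9]) in the form we need.

**Lemma A.1 (Regularity).** *We have $\|v^*(x)\|\le B$. There is a constant $\Lambda$ such that $y^*$ and $\nabla\Psi$ are $\Lambda$-Lipschitz and, at every $(z,v,x)$,*
$$\|T\|\le\Lambda e,\qquad\|J_x-\nabla\Psi(x)\|\le\Lambda e,\qquad\langle T,y-y^*(x)\rangle\ge\tfrac\mu2e^2.$$

*Proof.* Equation (1) gives $\|v^*(x)\|\le B$ and $J(z^*(x),v^*(x),x)=(0,\nabla\Psi(x))$. Whenever $\|v'\|\le B$,
$$\|J(z,v,x)-J(z',v',x')\|\le L\|v-v'\|+\omega\|(z,x)-(z',x')\|.\tag{4}$$
The maps $z\mapsto\nabla_zG$ and $v\mapsto J_z$ are $\mu$-strongly monotone. Hence
$$\mu\|z^*(x')-z^*(x)\|\le\|\nabla_zG(z^*(x'),x)\|\le L\|x-x'\|,$$
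$$\mu\|v^*(x')-v^*(x)\|\le\|J_z(z^*(x),v^*(x'),x)\|\le\omega(1+L/\mu)\|x-x'\|.$$
So $y^*$ is Lipschitz, and by (4) so is $\nabla\Psi$. The two upper bounds follow from (4) and $\|\nabla_zG(z,x)\|\le L\|z-z^*(x)\|$.

Finally, write $\delta_z=z-z^*(x)$ and $\delta_v=v-v^*(x)$. Strong monotonicity and $\|J_z(z,v^*(x),x)\|\le\omega\|\delta_z\|$ give
$$\langle T,y-y^*(x)\rangle\ge\mu a^2\|\delta_z\|^2+\mu\|\delta_v\|^2-\omega\|\delta_z\|\|\delta_v\|\ge\tfrac\mu2e^2,$$
because $\omega=\mu a$. ∎

### A.2 Auxiliary results for the search directions

We use three elementary facts. Let $r\sim\mathcal N(0,I_m)$. First, for $\varphi$ of class $C^1$ or $C^2$ respectively, with derivatives of polynomial growth, integration by parts gives Stein's identities
$$\mathbb E[\varphi(r)r]=\mathbb E\nabla\varphi(r),\qquad\mathbb E[\varphi(r)(rr^\top-I_m)]=\mathbb E\nabla^2\varphi(r).\tag{5}$$
Second, the chi-square moments and rotational invariance give
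$$\mathbb E\|r\|^{2j}=m(m+2)\cdots(m+2j-2),\qquad\mathbb E\big[\|r\|^{2j}rr^\top\big]=\frac{\mathbb E\|r\|^{2j+2}}m\,I_m.\tag{6}$$
Third, the $N$ terms of an average $\operatorname{av}[X]$ are independent once the samples are fixed. If $\mathbb E_r$ integrates over the direction only, the variance decomposition and Jensen's inequality give
$$\mathbb E_k\|\operatorname{av}[X]\|^2\le\mathbb E_k\|\mathbb E_rX\|^2+\frac1N\,\mathbb E_k\|X\|^2.\tag{7}$$

**Lemma A.2 (Bias and second moments).** *Let $nh\le\min(1,L/L_{2,G})$. For either algorithm, with its own $\kappa_m$ and $\beta$,*
$$\|\mathbb E_kD_y-T\|+\|\mathbb E_kD_x-J_x\|\le C\beta(1+e),$$
$$\mathbb E_k\|D_y\|^2\le4L^2\kappa_pe^2+CV_p,\qquad\mathbb E_k\|D_x\|^2\le4L^2\kappa_ne^2+CV_n.$$

*Proof. Gradients.* Let $q$ have a $\lambda$-Lipschitz gradient, and let $q'$ be its partial gradient at $(z,x)$ in a block of dimension $m$. Let $X$ be $r$ times the forward or central difference quotient of $q$ along a Gaussian direction $r$ in that block. By (5), $\mathbb E_rX$ is the mean of the partial gradient at the point displaced by $hr$. The quotient differs from $\langle q',r\rangle$ by at most $\lambda h\|r\|^2/2$. Using (6), we obtain
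$$\|\mathbb E_rX-q'\|\le\lambda h\sqrt m,\qquad\mathbb E_r\|X\|^2\le2(m+2)\|q'\|^2+\tfrac12\lambda^2h^2m(m+2)(m+4).\tag{8}$$
Since $m(m+4)\le4n^2$, inequality (7) yields
$$\mathbb E_k\|\operatorname{av}[X]\|^2\le2\Big(1+\frac{m+2}N\Big)\big(\mathbb E_k\|q'\|^2+\lambda^2n^2h^2\big).\tag{9}$$
We apply this to $f$ and $g$, noting that $\|\nabla f\|\le L_{0,F}$ and $\mathbb E_k\|\nabla_zg\|^2\le L^2\|z-z^*(x)\|^2+\sigma_{1,G}^2$. The estimators $D_z$, $\hat\nabla_zf$ and $\hat\nabla_xf$ then have bias at most $C\beta$, and
$$\mathbb E_k\|D_z\|^2\le2L^2\kappa_p\|z-z^*(x)\|^2+C\kappa_p,\qquad\mathbb E_k\|\hat\nabla_zf\|^2\le CV_p,\qquad\mathbb E_k\|\hat\nabla_xf\|^2\le CV_n.$$

*Hessian–vector products.* We claim that $H_z$ and $H_x$ have bias at most $L_{2,G}\beta\|v\|$, and that
$$\mathbb E_k\|H_z\|^2\le L^2\kappa_p\|v\|^2,\qquad\mathbb E_k\|H_x\|^2\le L^2\kappa_n\|v\|^2.\tag{10}$$
The lemma follows by adding these bounds to the previous ones, using $\|v\|\le B+\|v-v^*(x)\|$ and $\|X+X'\|^2\le2\|X\|^2+2\|X'\|^2$.

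For ZOBA, consider $X=s(r)(rr^\top-I_m)\tilde v$. With $m=p$, $r=w$, $s(r)=s(w,0)$ and $\tilde v=v$, this is a term of $H_z$. With $m=n$, $r=(w,u)$ and $\tilde v=(v,0)$, its $x$-block is a term of $H_x$.

By (5), $\mathbb E_rX=\mathbb E_r[\nabla^2s(r)]\tilde v$. The matrix $\nabla^2s(r)$ is the average of the Hessians of $g$, in the perturbed variables, at the two points displaced by $\pm hr$. This gives the bias bound and $\|\mathbb E_rX\|\le L\|v\|$. Moreover $|s(r)|\le L\|r\|^2/2$, so (6) gives
$$\mathbb E_r\|X\|^2\le\frac{L^2}4\,\mathbb E_r\big[\|r\|^6\langle r,\tilde v\rangle^2+\|r\|^4\|v\|^2\big]\le L^2(m+6)^3\|v\|^2.$$
Now (7) proves (10).

For HF-ZOBA, we have
$$\nabla q_k(z,x)=\int_0^1\nabla^2g(z+t\bar hv,x)\binom v0\,dt.$$
This gradient has norm at most $L\|v\|$, is $L_{2,G}\|v\|$-Lipschitz, and lies within $L_{2,G}\hat h\|v\|$ of $\nabla^2g(z,x)\binom v0$. The claim follows from (8) and (9) with $q=q_k$, since $L_{2,G}nh\le L$. ∎

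### A.3 Distance to the graph of the solution map

Set $M=8\Lambda^2/\mu$ and
$$\mathcal E_k=\min_{x'\in\mathbb R^d}\big\{\|y_k-y^*(x')\|^2+M^2\|x_k-x'\|^2\big\}.$$
The expression in braces is continuous and coercive in $x'$, so the minimum is attained. The choice $x'=x_k$ shows that $0\le\mathcal E_k\le e_k^2$.

**Lemma A.3 (One-step bound).** *Under the conditions of Theorem 3.4 or 3.6, with $c$ small enough,*
$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-\frac\mu8\rho e^2+2M\gamma e\,\|\mathbb E_kD_x\|+M^2\gamma^2\,\mathbb E_k\|D_x\|^2+C(V_p\rho^2+\rho\beta^2).$$

*Proof.* Let $x'$ attain $\mathcal E_k$. Since $\mathcal E_k\le e^2$,
$$\|y-y^*(x')\|\le e,\qquad\|x-x'\|\le e/M.\tag{11}$$
The same point is admissible in the minimum defining $\mathcal E_{k+1}$. Hence
$$\mathcal E_{k+1}\le\|y-\rho D_y-y^*(x')\|^2+M^2\|x-\gamma D_x-x'\|^2.$$
The point $x'$ does not depend on the new samples and directions. Expanding the squares and using (11), we get
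$$\mathbb E_k\mathcal E_{k+1}\le\mathcal E_k-2\rho\langle\mathbb E_kD_y,y-y^*(x')\rangle+\rho^2\,\mathbb E_k\|D_y\|^2+2M\gamma e\,\|\mathbb E_kD_x\|+M^2\gamma^2\,\mathbb E_k\|D_x\|^2.$$
By Lemmas A.1 and A.2 and by (11),
$$\begin{aligned}\langle\mathbb E_kD_y,y-y^*(x')\rangle&=\langle T,y-y^*(x)\rangle+\langle T,y^*(x)-y^*(x')\rangle+\langle\mathbb E_kD_y-T,y-y^*(x')\rangle\\&\ge\frac\mu2e^2-\frac{\Lambda^2}Me^2-C\beta(1+e)e\\&\ge\frac{5\mu}{16}e^2-C\beta^2.\end{aligned}$$
The last step uses $\Lambda^2/M=\mu/8$, Young's inequality, and $\beta\le2c$ with $c$ small. Finally, Lemma A.2 and the first condition in (2) give $\rho^2\,\mathbb E_k\|D_y\|^2\le\frac\mu2\rho e^2+CV_p\rho^2$. The resulting coefficient of $\mu\rho e^2$ is $-\frac58+\frac12=-\frac18$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorems 3.4 and 3.6

Take $c\le1$ small enough for Lemmas A.2 and A.3. The constants $C$ below remain valid if $c$ is decreased further.

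Write $\bar D=\mathbb E_kD_x$. Lemmas A.1 and A.2 give $\|\bar D-\nabla\Psi(x)\|^2\le C(e^2+\beta^2)$. Since $\nabla\Psi$ is $\Lambda$-Lipschitz,
$$\begin{aligned}\mathbb E_k\Psi(x_{k+1})&\le\Psi(x)-\gamma\langle\nabla\Psi(x),\bar D\rangle+\frac\Lambda2\gamma^2\,\mathbb E_k\|D_x\|^2\\&\le\Psi(x)-\frac\gamma2\|\nabla\Psi(x)\|^2-\frac\gamma2\|\bar D\|^2+C\gamma(e^2+\beta^2)+\frac\Lambda2\gamma^2\,\mathbb E_k\|D_x\|^2.\end{aligned}$$
Define
$$\mathcal L_k=\Psi(x_k)-\inf\Psi+\phi_k\mathcal E_k\ \ge0.$$
Add $\phi_k$ times the inequality of Lemma A.3 to the descent inequality, and recall that $\phi_{k+1}\le\phi_k\le1$. The terms in $\bar D$ satisfy
$$2\phi_kM\gamma e\|\bar D\|-\frac\gamma2\|\bar D\|^2\le2M^2\gamma e^2.$$
Bounding $\mathbb E_k\|D_x\|^2$ by Lemma A.2 and using $\gamma\le\phi_k\rho$, we obtain
$$\mathbb E_k\mathcal L_{k+1}+\frac\gamma2\|\nabla\Psi(x)\|^2\le\mathcal L_k-\Big(\frac\mu8\phi_k\rho-C(\gamma+\kappa_n\gamma^2)\Big)e^2+\bar C_k.$$
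By (2), the expression in large parentheses is nonnegative once $c\le\mu/(8C)$. Taking expectations shows by induction that each $\mathbb E\mathcal L_k$ is finite. Summing over $k$ then gives
$$\frac12\sum_{k=0}^K\gamma_k\,\mathbb E\|\nabla\Psi(x_k)\|^2\le\mathcal L_0+\sum_{k=0}^K\bar C_k.$$
Since $\mathcal E_0\le e_0^2$, we have $\mathcal L_0\le R_{\rm init}$. This proves (3) for both algorithms. ∎

### B.2 Proof of Corollary 3.5 and of the complexity of HF-ZOBA

Part (I) is (3) with constant parameters. In part (II), $\sum_k\bar C_k<\infty$ and $A_K\ge\gamma(K+1)^{1-\theta_1}$.

For part (III), note that $\kappa_p\le\kappa_n\le V_n$ and $V_p\le V_n$. If $\tau$ is small, then $\kappa_n\gamma\le1$ and (2) holds. For both algorithms $\beta^2\le4\tau^2\varepsilon$, so (3) gives $\alpha_K\le\varepsilon/2+C\tau\varepsilon\le\varepsilon$. The number of evaluations is at most
$$6(N_1+N_2)(K+1)\le C(1+R_{\rm init})(N_1+N_2)V_n\,\varepsilon^{-2}.$$
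For the stated batch sizes, $(N_1+N_2)V_n$ is $\mathcal O(n^3)$ for ZOBA and $\mathcal O(n)$ for HF-ZOBA. ∎

### B.3 Proof of Proposition 3.7

Here $z^*=0$, $v^*=-1$, $\Psi(x)=\sqrt{1+\|x\|^2}$ and $s(w,u)=\frac12(w^2+\|u\|^2)$. All constants in this proof are absolute. Suppose that $K+3d^2/N_2<c_0d^3/N_1$. We show that the noise in $H_x$ then outweighs the total contribution of $f$.

**The sequence $v_j$.** Its recursion is
$$v_{j+1}=v_j-\rho_j\Big(\operatorname{av}_1\big[\tfrac12w^2(w^2-1)\big]v_j+\operatorname{av}_2[w^2]\Big).$$
Thus $v_j$ depends only on the absolute values of the earlier directions $w$. Both averages have mean $1$, and their variances are at most $37/2$ and $2$. Hence $\mathbb Ev_j=-1$ and
$$\operatorname{Var}v_{j+1}\le(1-\rho_j)^2\operatorname{Var}v_j+\rho_j^2(37\,\mathbb Ev_j^2+4).$$
Since $(1-\rho_j)^2+78\rho_j^2\le1$, induction gives $\operatorname{Var}v_j\le1$. Therefore $\mathbb E|v_j|\ge1$ and $\mathbb Ev_j^2\le2$.

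**The contribution of $f$.** Fix $1\le k\le K$, and set $\Gamma^2=\sum_{j<k}\gamma_j^2$ and $t=\Gamma\sqrt{d^3/N_1}$. Write $x_k=x_0-U-W$, where $U$ sums the steps $\gamma_jH_x$ and $W$ sums the steps $\gamma_j\hat\nabla_xf$ over $j<k$.

As $\Psi$ is $1$-Lipschitz, each $\hat\nabla_xf$ has conditional mean of norm at most $1$ and conditional variance at most $\mathbb E\|u\|^4/N_2\le3d^2/N_2$. The Cauchy–Schwarz inequality and the orthogonality of martingale differences give
$$\mathbb E\|W\|^2\le2\Gamma^2(K+3d^2/N_2)\le2c_0t^2.\tag{12}$$

**The noise.** The vector $U$ is a sum of $kN_1$ terms of the form
$$U_i=\frac{\gamma_jv_j}{2N_1}(w^2+\|u\|^2)\,wu,$$
with $(w,u)$ independent of $v_j$. Since $\mathbb E|w|\ge2/3$ and $\mathbb E\|u\|^3\ge d^{3/2}$, and by (6),
$$\mathbb E\|U_i\|\ge\frac{\gamma_jd^{3/2}}{3N_1},\qquad\mathbb E\|U_i\|^2\le\frac{C\gamma_j^2d^3}{N_1^2}.$$
Condition on all the $|w|$ and all the $u$. Then the $U_i$ are fixed vectors with independent uniform signs. With $\Sigma^2=\sum_i\|U_i\|^2$, the conditional second moment of $\|U\|$ is $\Sigma^2$, and its conditional fourth moment is at most $3\Sigma^4$. By Hölder's inequality, its conditional mean is at least $\Sigma/\sqrt3$. Jensen's inequality now gives
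$$\mathbb E\|U\|\ge\frac1{\sqrt3}\Big(\sum_i(\mathbb E\|U_i\|)^2\Big)^{1/2}\ge\frac t6,\qquad\text{while}\qquad\mathbb E\|U\|^2=\mathbb E\Sigma^2\le Ct^2.$$
The Paley–Zygmund inequality states that $\mathbb P(Z\ge\frac12\mathbb EZ)\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$ for $Z\ge0$. It yields $\mathbb P(\|U\|\ge t/12)\ge4\eta$ for an absolute constant $\eta\in(0,1/4]$.

**Comparison.** The law of $U$ is symmetric. So with probability at least $2\eta$, both $\|U\|\ge t/12$ and $\langle x_0,U\rangle\le0$ hold, and then $\|x_0-U\|\ge\max(2,t/12)$. Take $c_0=\eta/1152$. By (12) and Markov's inequality, $\mathbb P(\|W\|>t/24)\le\eta$.

With probability at least $\eta$, we therefore have $\|x_k\|\ge\frac12\|x_0-U\|\ge1$, and hence $\|\nabla\Psi(x_k)\|^2\ge1/2$. This holds for each $1\le k\le K$, and $\|\nabla\Psi(x_0)\|^2=4/5$. Thus $\alpha_K\ge\eta/2$, and the proposition follows with $\varepsilon_0=\eta/3$. ∎
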